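# Concentration of Empirical Distribution Functions under a Poincaré-type Inequality and a Lower Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ dependent observations, each of variance at least one, have a joint density $e^{-V}$ satisfying a Poincaré-type inequality with constant $\sigma^2$, and that $V+K|x|^2/2$ is convex. The expected Lévy distance between the empirical distribution function and its mean is shown to be at most $\sigma\sqrt{(1+K\sigma^2)/n}$, times a logarithmic factor depending only on $\sigma$ and $K$. For bounded $\sigma$ and $K$, this gives the rate $n^{-1/2}$ without log-concavity or smoothness. For $\sigma$ between an absolute constant and $\sqrt n$, and for every $K\ge0$, the worst-case rate in this class is determined up to a logarithmic factor. It is the smaller of $\sigma\sqrt{(1+K\sigma^2)/n}$ and $(\sigma^2/n)^{1/3}$.

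# Chapter 1. Introduction

The empirical distribution function $F_n$ of an i.i.d. sample approaches its mean $F$ at rate $n^{-1/2}$. For dependent data, one may assume instead that the joint law satisfies a Poincaré-type inequality with constant $\sigma^2$. Under this hypothesis, the main theorem of Kim's thesis [8] bounds the Lévy distance by
$$\mathbf E\,L(F_n,F)\le C\sqrt{1+\sigma}\,\frac{\log(n+1)}{n^{1/4}}.\tag{1.1}$$
Related estimates of Bobkov and Götze [4] have order $n^{-1/3}$, up to logarithms.

We show that the gap between these rates and the classical one is governed by a lower bound on curvature. Assume in addition that the joint density is $e^{-V}$ with $V+K|x|^2/2$ convex, and that each observation has variance at least one. With $\kappa=1+K\sigma^2$, we prove
$$\mathbf E\,L(F_n,F)\le C\,\sigma\sqrt{\frac{\kappa}{n}}\;\log^3(e\sigma\kappa).\tag{1.2}$$
The number $K$ need not be small. No upper bound on the Hessian is required, and $V$ may be infinite outside a convex set.

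For $\sigma$ between an absolute constant and $\sqrt n$, we also show that the worst case under these hypotheses has order
$$\min\Big\{\sigma\sqrt{\kappa/n},\ (\sigma^2/n)^{1/3}\Big\},$$
up to a logarithmic factor. Thus, for fixed $\sigma$, the rate deteriorates like $\sqrt{1+K}$ until $K$ reaches order $n^{1/3}$. Beyond that point the curvature bound gives no polynomial gain. Neither additional hypothesis can be omitted from (1.2). We do not determine the best logarithmic factor.

Chapter 2 states the problem and reviews earlier results. In Chapter 3 we transport mass between parallel sections of the joint law and obtain a differential inequality for its weighted marginals. Chapter 4 turns this into a refined empirical Poincaré-type inequality and proves the main result, Theorem 4.5. The lower bound is constructed in Chapter 5, and Chapter 6 gives two applications. An $L^q$ estimate for the Poisson equation is proved in Appendix A.

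# Chapter 2. The Problem of the Rate of Concentration

## 2.1 Definitions and the Statement of the Problem

Let $X=(X_1,\dots,X_n)$, $n\ge2$, have law $\mu$, and put
$$F_n(x)=\frac1n\operatorname{card}\{i:X_i\le x\},\qquad F=\mathbf EF_n.$$
Distribution functions are identified with the corresponding measures. The Lévy distance $L(F_n,F)$ is the infimum of all $h>0$ such that
$$F_n(x-h)-h\le F(x)\le F_n(x+h)+h\quad\text{for all }x.$$
If $F$ has a density bounded by $M$, the Kolmogorov distance $\rho(F_n,F)=\sup|F_n-F|$ satisfies
$$L\le\rho\le(1+M)L.\tag{2.1}$$

The letters $C,c$ denote positive absolute constants, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. We write PI$(\sigma^2)$ for the inequality $\operatorname{Var}_\mu(f)\le\sigma^2\,\mathbf E|\nabla f|^2$, required for all bounded smooth $f$.

**Definition 2.1.** For $\sigma\ge1$ and $K\ge0$, the class $\mathcal P_n(\sigma,K)$ consists of the probability measures $\mu$ on $\mathbf R^n$ such that

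1. $\mu$ satisfies PI$(\sigma^2)$;
2. $\mu$ has a density $e^{-V}$, where $V:\mathbf R^n\to(-\infty,\infty]$ and $V+K|x|^2/2$ is convex;
3. $\operatorname{Var}(X_i)\ge1$ for every $i$.

Throughout,
$$\kappa=1+K\sigma^2,\qquad \ell=\log(e\sigma\kappa).$$

**Problem.** How large can $\mathbf E\,L(F_n,F)$ be on $\mathcal P_n(\sigma,K)$?

## 2.2 Earlier Results

For i.i.d. data, $\mathbf E\rho(F_n,F)\le C/\sqrt n$ by [7]. Under PI$(\sigma^2)$, Bobkov and Götze [4, Theorem 1.1] proved
$$\mathbf E\int|F_n-F|\,dx\le C\sigma\Big(\frac{a+\log n}{n}\Big)^{1/3},\qquad a=\frac1\sigma\max_{i,j}|\mathbf EX_i-\mathbf EX_j|.$$
Under a logarithmic Sobolev inequality with constant $\sigma^2$, and when $F$ has a density bounded by $M$, their Theorem 1.2 gives
$$\mathbf E\rho(F_n,F)\le C\beta\log^{1/3}(1+1/\beta),\qquad \beta=(M\sigma)^{2/3}n^{-1/3}.$$
We borrow their idea of integrating $F_n-F$ over short intervals. Kim obtained (1.1) and its $L^p$ version through characteristic functions [8, Theorems 4.3 and 4.4].

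For non-smooth test functions, Arnese and Lacker [1, (2.3)] proved
$$\operatorname{Var}\sum_i g_i(X_i)\le\frac ba\sum_i\operatorname{Var}g_i(X_i)$$
when $\nabla^2V\ge aI$, $a>0$, and $\partial_{ii}V\le b$. Neither of these Hessian bounds is available in $\mathcal P_n(\sigma,K)$.

## 2.3 Reduction to Smooth Densities

Let $\mu\in\mathcal P_n(\sigma,K)$, let $G$ be an independent standard normal vector, and take $0<\varepsilon\le1$ with $K\varepsilon^2\le1/2$. The law of $X+\varepsilon G$ satisfies PI$(\sigma^2+\varepsilon^2)$. Its potential is smooth, with Hessian at most $\varepsilon^{-2}I$. The function
$$(x,y)\mapsto V(x)+\frac{|y-x|^2}{2\varepsilon^2}+K|y|^2$$
is convex, so by Prékopa's theorem this Hessian is at least $-2KI$. Hence the new law lies in $\mathcal P_n(2\sigma,2K)$.

As $\varepsilon\to0$, the corresponding Lévy distances converge almost surely to $L(F_n,F)$. Upper bounds on the density of $F$ also pass to the limit. In the proofs in Chapters 3–4 and Appendix A we therefore assume that $\mu\in\mathcal P_n(\sigma,K)$ is itself such a Gaussian convolution.

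In particular, $V$ is smooth with bounded Hessian. The one-dimensional marginal densities are positive, continuous, and vanish at infinity. The joint density is bounded by a constant multiple of the density of any $n-1$ coordinates, so all conditional laws given one coordinate have finite second moments.

# Chapter 3. Poincaré-type Inequalities and Hyperplane Sections

Section 3.1 collects some consequences of the Poincaré-type inequality. Section 3.2 bounds the displacement needed to carry one section of $\mu$ to a parallel one. This bound is applied to weighted marginals in Section 3.3.

## 3.1 Integrability and Duality

By [4, Lemma 2.2], PI$(\sigma^2)$ implies, for Lipschitz $f$,
$$\mathbf E\,e^{(f-\mathbf Ef)/\sigma}\le3\quad\text{if }\|f\|_{\rm Lip}\le1,\qquad\quad \|f-\mathbf Ef\|_p\le\sigma p\|\nabla f\|_p\quad(p\ge2).\tag{3.1}$$
Applying the first bound to $\pm\operatorname{dist}(\cdot,B)$ and multiplying, we get
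$$\operatorname{dist}(B,B')\le\sigma\log\frac{9}{\mu(B)\mu(B')}.\tag{3.2}$$

Let $H^1(\mu)$ be the space of functions which belong to $L^2(\mu)$ together with their weak gradients. For scalar or vector-valued $w\in H^1(\mu)$, put
$$\mathcal Dw=|w|+\frac\sigma\kappa|\nabla w|.$$

**Lemma 3.1.** *Let $p\ge4$ and $q=p/(p-1)$. For every bounded Lipschitz $f$ there is a vector field $w\in H^1(\mu)$ such that*
$$\|f-\mathbf Ef\|_p=\mathbf E\langle\nabla f,w\rangle,\qquad\|\mathcal Dw\|_q\le C\sigma p.$$

This is an $L^p$ form of the duality argument of Klartag [9] and Barthe and Klartag [2]. It is proved in Appendix A. In the next lemma, $W_2$ is the quadratic transport distance.

**Lemma 3.2.** *If $\nu',\nu''$ are probability measures bounded above by $N\mu$, then $W_2(\nu',\nu'')\le C\sigma\log(eN)$.*

*Proof.* Let $\varphi,\psi$ be bounded and continuous, with $\varphi(x)-\psi(y)\le|x-y|^2$. For $0<u<1$, let $\varphi_u$ and $\psi_u$ be their $u$-quantiles under $\nu'$ and $\nu''$, respectively. The sets $\{\varphi\ge\varphi_u\}$ and $\{\psi\le\psi_u\}$ have $\mu$-measures at least $(1-u)/N$ and $u/N$. By (3.2),
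$$\varphi_u-\psi_u\le\sigma^2\log^2\frac{9N^2}{u(1-u)}.$$
Integrate over $u$ and apply Kantorovich duality. ∎

## 3.2 Transport Between Parallel Sections

For a function $w$ on $\mathbf R^n$, define its weighted marginals by
$$m_i[w](t)=\int_{\{x_i=t\}}w\,e^{-V},\qquad \pi_i=m_i[1].$$
Thus $\pi_i$ is the density of $X_i$. We fix $i$ and omit it from the notation when no confusion can arise.

Let $\mu_t$ be the conditional law of $X$ given $X_i=t$. For $a\ne t$, let $x\mapsto x+v(x)$ be the optimal map from $\mu_t$ to $\mu_a$ for the quadratic cost. Then $v_i=a-t$, and in the other $n-1$ coordinates the map is the gradient of a convex function. For fixed $a$, the field $v$ can be chosen measurable on $\mathbf R^n$; see [12, Corollary 5.22].

Put $t_s=t+s(a-t)$. We claim that, for Borel $w\ge0$ and $0\le s\le1$,
$$m[w](t_s)\ge\pi(t)^{1-s}\pi(a)^s\int w(x+sv)\,e^{-Ks(1-s)|v|^2/2}\,d\mu_t(x).\tag{3.3}$$
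This is McCann's displacement convexity argument. Let $S(x)\ge0$ be the Alexandrov derivative of the map within the hyperplane. The Jacobian equation and change of variables for gradients of convex functions [10, Section 4] give
$$\det S=\frac{\pi(a)}{\pi(t)}\,e^{V(x+v)-V(x)}\quad\text{a.e.},$$
$$m[w](t_s)\ge\int_{\{x_i=t\}}(we^{-V})(x+sv)\,\det\big((1-s)I+sS\big).$$
Now (3.3) follows from $\det((1-s)I+sS)\ge(\det S)^s$ and
$$V(x+sv)\le(1-s)V(x)+sV(x+v)+\tfrac K2s(1-s)|v|^2.$$

The exponential factor in (3.3) may be very small in the middle of the interpolation. We therefore use only times near its ends.

**Lemma 3.3.** *For every $r>0$,*
$$\mu_t\{r\le|v|\le2r\}\le\frac{C(1+Kr^2)\,e^{-cr/\sigma}}{|a-t|\min\{\pi(t),\pi(a)\}}.$$

*Proof.* Let $B$ be the set on the left, and suppose $\mu_t(B)>0$. Let $\nu_s$ be the image of $\mu_t(\cdot\,|B)$ under $x\mapsto x+sv(x)$. A restriction of an optimal plan is optimal [12, Theorem 4.6], so $W_2(\nu_0,\nu_1)\ge r$.

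Put $s_0=1/(8+8Kr^2)$. Let $\nu'$ and $\nu''$ be the averages of $\nu_s$ over $[0,s_0]$ and $[1-s_0,1]$. Both $W_2(\nu_0,\nu')$ and $W_2(\nu_1,\nu'')$ are at most $2rs_0\le r/4$. Hence $W_2(\nu',\nu'')\ge r/2$.

On these time intervals and on $B$, the exponential factor in (3.3) is at least $1/2$. Integrating (3.3) in $s$ shows that $\nu',\nu''\le N\mu$, where
$$N=\frac{2}{\mu_t(B)\,s_0\,|a-t|\min\{\pi(t),\pi(a)\}}.$$
Lemma 3.2 gives $r\le C\sigma\log(eN)$, which is the assertion. ∎

## 3.3 Variation of Weighted Marginals

Since $\partial_iV\in L^2(\mu)$, the identity $m_i[w]'=m_i[\partial_iw-w\,\partial_iV]$ shows that $m_i$ maps $H^1(\mu)$ continuously into $W^{1,1}(\mathbf R)$. The next theorem gives a bound that does not depend on the smoothing.

**Theorem 3.4.** *For each $i$ there are a $4$-Lipschitz function $\zeta_i:\mathbf R\to[-1,1]$ and a function $\xi_i\ge4$ on $\mathbf R^n$, with $\|\xi_i\|_p\le C(p+\ell)^2$ for all $p\ge1$, such that*
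$$|m_i[w]'|\le\zeta_i\,m_i[w]'+\kappa\,m_i[\xi_i\mathcal Dw]\quad\text{a.e.}\tag{3.4}$$
*for every non-negative $w\in H^1(\mu)$. Moreover, for every $w\in H^1(\mu)$,*
$$\sup|m_i[w]|\le\int|m_i[w]'|\,dt\le2\kappa\,\mathbf E\,\xi_i\mathcal Dw.\tag{3.5}$$
*In particular, $\sup\pi_i\le\int|\pi_i'|\,dt\le C\kappa\ell^2$.*

*Proof. Step 1: two reference sections.* Let $\theta=c_0\sigma^{-7}$, and consider the compact set $E=\{\pi\ge\theta\}$. By Chebyshev's inequality with $R=(\sigma^2/\theta)^{1/3}$,
$$\mathbf P\{X_i\notin E\}\le2R\theta+\sigma^2/R^2=3c_0^{2/3}\sigma^{-4}.$$
Let $X_i'$ be an independent copy of $X_i$. If $E$ were empty or had diameter less than $1$, then by (3.1)
$$2\le\mathbf E(X_i-X_i')^2\le1+\big(\mathbf E(X_i-X_i')^4\big)^{1/2}\big(2\mathbf P\{X_i\notin E\}\big)^{1/2}\le1+Cc_0^{1/3}.$$
This is false for a small absolute $c_0$. So there are $a_-,a_+\in E$ with $a_+-a_-\ge1$. Let $a_0$ be their midpoint.

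*Step 2: the displacements.* Let $v_+$ be the field of Section 3.2 with target $a_+$ on $\{x_i\le a_0+1/4\}$, and zero elsewhere. Define $v_-$ in the same way, with target $a_-$, on $\{x_i\ge a_0-1/4\}$. On these respective sets,
$$1/4\le|a_\pm-x_i|\le|v_\pm|.$$
Integrate Lemma 3.3 against $\pi(t)\,dt$. Only values of $t$ with $|t-a_\pm|\le2r$ contribute, and $\pi(t)/\min\{\pi(t),\pi(a_\pm)\}\le1+\pi(t)/\theta$. Therefore
$$\mu\{r\le|v_\pm|\le2r\}\le C(1+Kr^2)(r+\sigma^7)e^{-cr/\sigma}.$$
Put $\Gamma=|v_+|+|v_-|$. Summing over dyadic ranges and decreasing $c$, we get $\mu\{\Gamma>r\}\le C\kappa\sigma^7e^{-cr/\sigma}$ for $r\ge\sigma$. Hence
$$\|\Gamma\|_p\le C\sigma(p+\ell),\qquad p\ge1.\tag{3.6}$$

*Step 3: differentiation.* Let $w\ge0$ be smooth and compactly supported. Equality holds in (3.3) at $s=0$. Since $v\in L^2(\mu_t)$, we may differentiate there, obtaining
$$(a-t)\,m[w]'(t)\ge m\Big[\langle v,\nabla w\rangle-\Big(\frac K2|v|^2+\log\frac{\pi(t)}{\pi(a)}\Big)w\Big](t).$$
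This is a sectional form of the first-variation argument of Cordero-Erausquin [6]. Put $M=\sup\pi<\infty$, $\Lambda=\log(M/\theta)\ge0$, and
$$N_w=4\,m\big[\Gamma|\nabla w|+(K\Gamma^2/2+\Lambda)w\big].$$
Then $m[w]'\ge-N_w$ for $t\le a_0+1/4$, and $m[w]'\le N_w$ for $t\ge a_0-1/4$. Let $\zeta(t)$ be $4(a_0-t)$ truncated to $[-1,1]$. Considering the three resulting intervals separately, we find
$$|m[w]'|\le\zeta\,m[w]'+2N_w.\tag{3.7}$$
Both sides are continuous maps from $H^1(\mu)$ to $L^1(\mathbf R)$. By approximation, (3.7) holds a.e. for all non-negative $w\in H^1(\mu)$.

*Step 4: conclusion.* Take $w=1$ in (3.7), integrate by parts, and use (3.6):
$$M\le\int|\pi'|\,dt\le4+4K\,\mathbf E\Gamma^2+8\Lambda\le C\kappa\ell^2+8\log M.$$
Thus $M\le C\kappa\ell^2$ and $\Lambda\le C\ell$. Now (3.7) gives (3.4) with $\xi=C(\ell+\Gamma^2/\sigma^2)$, and (3.6) gives the moment bound for $\xi$.

For $w\ge0$ we have $\int\zeta\,m[w]'\le4\mathbf Ew$, so (3.4) implies (3.5). For general $w$, apply this to the positive and negative parts. ∎

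# Chapter 4. Empirical Poincaré-type Inequalities under a Curvature Bound

## 4.1 Linear Functionals of Empirical Measures

In this section $p\ge\ell+72$ and $q=p/(p-1)$. Put
$$A=\sigma\kappa p^3,\qquad \Xi=\Big(\frac1n\sum_i\xi_i^p\Big)^{1/p}.$$
Then $A^{1/p}\le C$, and $\|\Xi\|_{2p}\le Cp^2$ by Theorem 3.4.

Let $f(x)=\frac1n\sum_i g_i(x_i)$ with bounded Lipschitz $g_i$, and let $w$ be given by Lemma 3.1. Then
$$\|f-\mathbf Ef\|_p=\frac1n\sum_i\int g_i'\,m_i[w_i]\,dt=-\frac1n\sum_i\int g_i\,m_i[w_i]'\,dt.\tag{4.1}$$
Minkowski's inequality gives $\big(\sum_i(\mathcal Dw_i)^2\big)^{1/2}\le\mathcal Dw$.

**Lemma 4.1.** *If $g_i$ are measurable and $|g_i|\le1$, then $\|f-\mathbf Ef\|_p\le CA/\sqrt n$.*

*Proof.* By bounded almost everywhere approximation, we may assume that the $g_i$ are Lipschitz. By (3.5) and the Cauchy–Schwarz inequality, (4.1) is at most $2\kappa n^{-1/2}\,\mathbf E\,\Xi\,\mathcal Dw$. Apply Hölder's inequality. ∎

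To improve this bound for functions that vary on a short interval, we separate the large coordinates of $w$. For $\lambda\ge1$, put
$$W=\frac{\lambda|w|}{\sqrt n},\qquad y_i=\max\{-W,\min\{w_i,W\}\},\qquad z_i=w_i-y_i.$$
These functions belong to $H^1(\mu)$. At each point, the set $B=\{i:|w_i|>W\}$ has at most $n/\lambda^2$ elements. Almost everywhere,
$$\mathcal DW\le\frac\lambda{\sqrt n}\mathcal Dw,\qquad\mathcal Dy_i\le\mathcal Dw_i+\mathcal DW,\qquad\mathcal Dz_i\le(\mathcal Dw_i+\mathcal DW)1_{\{i\in B\}}.$$
It follows that $\big(\sum_i(\mathcal Dz_i)^2\big)^{1/2}\le2\mathcal Dw$. By Hölder's inequality,
$$\Big(\sum_{i\in B}\xi_i^2\Big)^{1/2}\le\sqrt n\,\lambda^{-1+2/p}\,\Xi.$$
Combining these bounds with (3.5) and Lemma 3.1, we obtain
$$\frac1n\sum_i\sup|m_i[z_i]|\le\frac1n\sum_i\int|m_i[z_i]'|\,dt\le\frac{CA}{\sqrt n}\,\lambda^{-1+2/p}.\tag{4.2}$$

**Proposition 4.2.** *For every interval $\Delta$ of length $H$,*
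$$\Big\|\int_\Delta(F_n-F)\,dt\Big\|_p\le C_0\,\sigma p^2\sqrt{\frac\kappa n}\,\big(\|F_n(\Delta)\|_p+H\big),$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* Take every $g_i(x)$ to be the length of $\Delta\cap[x,\infty)$. Then $f=\int_\Delta F_n\,dt$ and $g_i'=-1_\Delta$. In the first sum of (4.1), the functions $y_i$ contribute at most
$$\mathbf E\,WF_n(\Delta)\le\frac{C\sigma p\lambda}{\sqrt n}\|F_n(\Delta)\|_p.$$
By (4.2), the functions $z_i$ contribute at most $CHA\lambda^{-1+2/p}/\sqrt n$. Choose $\lambda=p\sqrt\kappa$, for which $\lambda^{2/p}\le C$. ∎

This proposition determines the rate. The next one will remove the factors of $\log n$ that a union bound would introduce. Let $Q_0$ be the measure on $\mathbf R$ with density $\frac1n\sum_i(\pi_i+|\pi_i'|)$. By Theorem 3.4, $1\le Q_0(\mathbf R)\le CA$.

**Proposition 4.3.** *Let $I$ be a compact interval and $I^\eta$ its $\eta$-neighborhood, $\eta>0$. If $g$ is Lipschitz and $|g|\le1_I$, then*
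$$\Big\|\int g\,d(F_n-F)\Big\|_p\le\frac{CA^2}{\sqrt n}\,\tau^{1/12},\qquad\tau=Q_0(I^\eta)+\frac{1+\eta^{-1}}{\sqrt n}.$$

*Proof.* By Lemma 4.1 we may assume $\tau\le1$. Let $\chi=(1-\operatorname{dist}(\cdot,I)/\eta)_+$. Apply (3.4) to the non-negative functions $W+y_i$ and $W-y_i$ and average. This gives
$$|m_i[y_i]'|\le\zeta_i\,m_i[W]'+\kappa\,m_i[\xi_i(\mathcal Dw_i+2\mathcal DW)].$$
Multiply by $\chi$, integrate by parts, and average over $i$. With
$$\Psi=-\frac1n\sum_i(\chi\zeta_i)'(X_i),\qquad\Phi=\frac1n\sum_i\chi(X_i),$$
two applications of the Cauchy–Schwarz inequality yield
$$\frac1n\sum_i\int_I|m_i[y_i]'|\,dt\le\frac\lambda{\sqrt n}\,\mathbf E\,\Psi|w|+\frac{3\kappa\lambda}{\sqrt n}\,\mathbf E\,\Phi^{1/4}\,\Xi\,\mathcal Dw.\tag{4.3}$$
Both $\mathbf E\Phi$ and $|\mathbf E\Psi|=\big|\frac1n\sum_i\int\chi\zeta_i\pi_i'\big|$ are at most $Q_0(I^\eta)$. Since $|(\chi\zeta_i)'|\le4+\eta^{-1}$, Lemma 4.1 gives
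$$\|\Psi\|_p+\|\Phi\|_p\le CA\tau.$$
Also $\|\Phi^{1/4}\Xi\|_p\le\|\Phi\|_p^{1/4}\|\Xi\|_{2p}$. By (4.1), (4.2) and (4.3), the norm to be estimated is therefore at most
$$\frac{CA^2}{\sqrt n}\big(\lambda\tau+\lambda\tau^{1/4}+\lambda^{-1/2}\big).$$
Take $\lambda=\tau^{-1/6}$. ∎

## 4.2 Averages over a Grid

For $0<H<1$ and $k\in\mathbf Z$, put $\Delta_k=(kH,(k+1)H]$ and
$$D_k=\frac1H\int_{\Delta_k}(F_n-F)\,dt,\qquad\alpha_k=F(\Delta_k),\qquad b_k=H+\sum_{j\in\mathbf Z}2^{-|j-k|}\alpha_j.$$
The following lemma holds for any sample whose mean distribution function $F$ is continuous.

**Lemma 4.4.**

1. *Let $p\ge1$ and $0<\delta\le1/8$. If $\|D_k\|_p\le\delta(\|F_n(\Delta_k)\|_p+H)$ for all $k$, then $\|D_k\|_p\le4\delta b_k$ for all $k$.*
2. *Let $J\ge1$ be an integer with $\alpha_k\le2^JH$ for all $k$. There is a non-random set $\mathcal K\subset\mathbf Z$ with at most $2/H$ elements such that $L(F_n,F)\le9JH$ whenever $|D_k|\le b_k/5$ for all $k\in\mathcal K$.*

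*Proof.* 1. By monotonicity,
$$F_n(\Delta_k)\le\alpha_{k-1}+\alpha_k+\alpha_{k+1}+|D_{k-1}|+|D_{k+1}|.$$
Since $b_{k\pm1}\le2b_k$, the finite number $S=\sup_k\|D_k\|_p/b_k$ satisfies $S\le\delta(2+4S)$. Hence $S\le4\delta$.

2. Put $u_k=\sum_{j\ge0}2^{-j}\alpha_{k-j}\le2^{J+1}H$. Call $k$ good if $u_k\le4\alpha_{k+1}+H$. If $k$ is not good, then
$$u_{k+1}=u_k/2+\alpha_{k+1}\le3u_k/4.$$
As $(3/4)^3<1/2$, every $3J+4$ consecutive integers contain a good one.

For good $k$, we have $b_k\le3H+5\sum_{j=1}^J\alpha_{k+j}$. If also $D_k\le b_k/5$, then
$$F_n(kH)\le F((k+1)H)+b_k/5\le F((k+J+1)H)+H.\tag{4.4}$$

Let $h=9JH$. For every integer $j$ with $0<jH<1$, choose $x_j$ with $F(x_j)=jH$. There is a good $k$ satisfying $kH\ge x_j-h$ and $(k+J+1)H\le x_j$. Put one such $k$ in $\mathcal K$. Under the assumption on the $D_k$, (4.4) gives $F_n(x_j-h)\le(j+1)H$.

Given $x$, take the least integer $j$ with $jH>F(x)$. If $jH<1$, then $x<x_j$, and so
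$$F_n(x-h)\le F(x)+2H.$$
If $jH\ge1$, this inequality is trivial.

Reflecting the sample replaces $(D_k,b_k)$ by $(-D_{-k-1},b_{-k-1})$. Thus at most $1/H$ further indices ensure that $F_n(x+h)\ge F(x)-2H$ for all $x$. ∎

## 4.3 Concentration of Empirical Distributions in the Lévy Metric

Fix $r\ge0$, and let $\delta\le1/8$ be a small absolute constant. We will choose $p\ge r$, $H$ and $J$ so that
$$\Big\|\max_{k\in\mathcal K}\frac{|D_k|}{b_k}\Big\|_p\le C\delta,\tag{4.5}$$
with $C$ independent of $\delta$. For sufficiently small $\delta$, Markov's inequality and Lemma 4.4 then give
$$\mathbf P\{L(F_n,F)>9JH\}\le e^{-p}\le e^{-r}.\tag{4.6}$$
Since $L\le1$, we may assume $H<1$.

**Case I: $\mu\in\mathcal P_n(\sigma,K)$.** Choose
$$p=r+\ell+72,\qquad H=\frac{C_0}\delta\,\sigma p^2\sqrt{\frac\kappa n}.$$
Then $n^{-1/2}\le\delta H$. By Theorem 3.4, $\alpha_k\le C\kappa\ell^2H$, so we may take $J\le C\ell$. Proposition 4.2 and Lemma 4.4 give
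$$\|D_k\|_p\le4\delta b_k.\tag{4.7}$$

To estimate the increments, define a measure on $\mathbf Z$ by
$$Q(\{k\})=\frac{1_{\mathcal K}(k)}n+\frac1{Q_0(\mathbf R)}\sum_j\frac{Q_0(\Delta_j)}{(1+|j-k|)^2}.$$
Its total mass is at most $C$, since $\operatorname{card}\mathcal K\le2\sqrt n$. For $k<l$ in $\mathcal K$, put
$$\gamma=Q([k,l])\in[1/n,C],\qquad N=\lceil\gamma^{-1/3}\rceil.$$
We have $D_k-D_l=\int g\,d(F_n-F)$ for a Lipschitz $g$ with $|g|\le1_I$, where $I=[kH,(l+1)H]$. For $\eta=NH$,
$$Q_0(I^\eta)\le(1+N)^2Q_0(\mathbf R)\,\gamma\le CA\gamma^{1/3},\qquad\frac{1+\eta^{-1}}{\sqrt n}\le\gamma^{1/2}+\frac1N\le C\gamma^{1/3}.$$
The points $t_k=Q((-\infty,k))+Q(\{k\})/2$, $k\in\mathcal K$, are distinct, lie in $[0,C]$, and satisfy $\gamma\le2|t_k-t_l|$. Proposition 4.3 therefore gives
$$\|D_k-D_l\|_p\le\frac{CA^3}{\sqrt n}\,|t_k-t_l|^{1/36}.\tag{4.8}$$

We now use Kolmogorov's chaining argument. At level $j\ge0$, group the indices in $\mathcal K$ according to the dyadic interval of length $2^{-j}$ containing $t_k$. There are at most $C2^j$ groups. In each group choose a representative minimizing $b_k$, and write $k(j)$ for the representative of the group of $k$. For large $j$, $k(j)=k$.

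The $L^p$ norm of a maximum of $N$ variables is at most $N^{1/p}$ times their largest $L^p$ norm. Since $p\ge72$, (4.8) implies
$$\Big\|\max_{k\in\mathcal K}|D_k-D_{k(j_0)}|\Big\|_p\le\frac{CA^3}{\sqrt n}\sum_{j\ge j_0}2^{j/p-j/36}\le\frac{CA^3}{\sqrt n}\,2^{-j_0/72}.$$
We can choose $j_0$ with $2^{j_0}\le CA^{216}$ so that the right side is at most $n^{-1/2}\le\delta H$. Since $b_k\ge b_{k(j_0)}\ge H$, (4.7) now yields
$$\Big\|\max_{k\in\mathcal K}\frac{|D_k|}{b_k}\Big\|_p\le\delta+4\delta\,(CA^{216})^{1/p}\le C\delta.$$
This proves (4.5).

**Case II: $\mu$ satisfies only PI$(\sigma^2)$, with $\sigma\ge1$.** This case follows the method of [4] and is needed only for large $K$ in Chapter 5. Gaussian smoothing again allows us to assume that $\mu$ has a density. Choose
$$p=r+2+\log n,\qquad H=\Big(\frac{\sigma p}{\delta\sqrt n}\Big)^{2/3}.$$
The second inequality of (3.1) gives
$$\|D_k\|_p\le\frac{\sigma p}{H\sqrt n}\|F_n(\Delta_k)\|_p^{1/2}\le\delta\big(\|F_n(\Delta_k)\|_p+H\big).$$
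Since $H\ge1/n$, we may take $J\le C\log(en)$, and $(\operatorname{card}\mathcal K)^{1/p}\le C$. So (4.5) follows directly from Lemma 4.4. Integrating (4.6) over $r$, we obtain
$$\mathbf E\,L(F_n,F)\le C\,(\sigma^2/n)^{1/3}\log^{5/3}(en).\tag{4.9}$$

In Case I, we have $9JH\le C\ell(r+\ell)^2\sigma\sqrt{\kappa/n}$. We remove the smoothing as in Section 2.3, integrate (4.6), and use (2.1) with the density bound of Theorem 3.4. This proves the main result.

**Theorem 4.5.** *Let $X$ have a density $e^{-V}$ on $\mathbf R^n$ satisfying PI$(\sigma^2)$. Assume that $V+K|x|^2/2$ is convex for some $K\ge0$, and that $\operatorname{Var}(X_i)\ge1$ for all $i$. Put $\kappa=1+K\sigma^2$ and $\ell=\log(e\sigma\kappa)$. Then, for every $r\ge0$,*
$$\mathbf P\Big\{L(F_n,F)>C\,\ell\,(r+\ell)^2\,\sigma\sqrt{\frac\kappa n}\Big\}\le e^{-r}.$$
*In particular,*
$$\mathbf E\,L(F_n,F)\le C\,\ell^3\,\sigma\sqrt{\frac\kappa n}.$$
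*Moreover, $F$ has a density bounded by $C\kappa\ell^2$, and $\mathbf E\,\rho(F_n,F)\le C\ell^5\sigma\kappa^{3/2}/\sqrt n$.*

**Remark.** If only $\operatorname{Var}(X_i)\ge s^2$ with $0<s<1$, apply the theorem to $X/s$. This dilation does not decrease the Lévy distance and leaves $\kappa$ unchanged. The Lévy bounds then hold with $\sigma/s$ in place of $\sigma$ in the prefactor and in $\ell$.

# Chapter 5. Optimality of the Rate

We construct a sample in which a small group of observations has a narrow common peak in its marginal densities. The whole group is then moved by one random shift.

Let $n\ge6$ and $\sigma_0\le\sigma\le\sqrt n$, where $\sigma_0$ is a large absolute constant, and put $\tau=\sigma/\sigma_0$. Fix a smooth function $b$ that vanishes on $[-1,1]$, has bounded first and second derivatives, and has variance at least $1$ under the standard normal law. Let $\beta=\sup|b''|$. We choose a width $\omega\le1$ as follows.

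**Case I: $K\tau^2\ge\beta$.** Take $\omega=\max\{\beta/(K\tau^2),\,(\tau^2/n)^{1/3}\}$.

**Case II: $K\tau^2<\beta$.** Take $\omega=1$ and replace $b$ by zero.

In both cases put $m=\lceil n\omega/4\rceil$ and $\gamma=\tau/\sqrt m$. Then $2m+1\le n$ and $n\omega/4\le m\le2n\omega$. Since $\omega^3\ge\tau^2/n$, we also have $\gamma\le2\omega$. Substituting the value of $\omega$ gives
$$\gamma\ge cR,\qquad\text{where }R=\min\Big\{\sigma\sqrt{\kappa/n},\ (\sigma^2/n)^{1/3}\Big\}.\tag{5.1}$$

Let $Y,Z_1,\dots,Z_m$ be standard normal, and let $\varepsilon_1,\dots,\varepsilon_m$ have density $e^{-|x|}/2$, all independent. Define
$$X_i=b(Z_i)+\omega\varepsilon_i+\gamma Y,\qquad X_{m+i}=\tau Z_i\quad(i\le m),\qquad X_{2m+1}=Y.$$
The remaining coordinates are further independent standard normal variables.

We check that the law of $X$ belongs to $\mathcal P_n(\sigma,K)$. Every coordinate has variance at least $1$. The underlying product measure satisfies PI$(4)$, and $X$ is its image under a $C\tau$-Lipschitz map, because $\gamma\sqrt m=\tau$. Thus PI$(\sigma^2)$ holds if $\sigma_0$ is large enough. Up to a convex quadratic function, the potential is
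$$\frac1\omega\sum_{i\le m}\big|x_i-\gamma x_{2m+1}-b(x_{m+i}/\tau)\big|.$$
In Case II it is convex. In Case I, $\beta/(\omega\tau^2)\le K$, so adding $Kx_{m+i}^2/2$ turns the $i$-th term into a maximum of two convex functions.

The density of $F$ is at most $m/(2n\omega)+1\le2$. By (2.1),
$$3L(F_n,F)\ge|F_n(0)-F(0)|.$$
Let $G$ be the distribution function of $b(Z_1)+\omega\varepsilon_1$. Since $b(Z_1)=0$ with probability at least $1/2$, the density of $G$ is at least $c/\omega$ on $[-2\omega,2\omega]$. The function
$$\varphi(y)=\mathbf E\big(F_n(0)\mid Y=y\big)=\frac mnG(-\gamma y)+\frac1n1_{\{y\le0\}}+\text{const}$$
is non-increasing, and $\varphi(-1)-\varphi(1)\ge c\,m\gamma/(n\omega)\ge c\gamma/4$. By Jensen's inequality,
$$3\,\mathbf E\,L(F_n,F)\ge\mathbf E|\varphi(Y)-\mathbf E\varphi(Y)|\ge c\gamma.$$
Together with (5.1), this is a lower bound of order $R$.

For the upper bound, suppose first that $\kappa\le(n/\sigma^2)^{1/3}$. Then $R=\sigma\sqrt{\kappa/n}$ and $\sigma\kappa\le n$, and we use Theorem 4.5. Otherwise $R=(\sigma^2/n)^{1/3}$ and $\sigma\kappa\ge n^{1/3}$, and we use (4.9). We arrive at the following answer to the problem of Section 2.1.

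**Theorem 5.1.** *There are absolute constants $c,C,\sigma_0>0$ such that, for $n\ge6$, $\sigma_0\le\sigma\le\sqrt n$ and every $K\ge0$,*
$$cR\le\sup_{\mu\in\mathcal P_n(\sigma,K)}\mathbf E\,L(F_n,F)\le CR\,\log^3\big(e\min\{\sigma\kappa,n\}\big),$$
*where*
$$R=\min\bigg\{\sigma\sqrt{\frac{1+K\sigma^2}{n}},\ \Big(\frac{\sigma^2}{n}\Big)^{1/3}\bigg\}.$$

For example, if $\sigma\ge\sigma_0$ is fixed and $K=n^a$ with $a\ge0$, the worst-case rate is $n^{-(1-a)/2}$ for $a\le1/3$ and $n^{-1/3}$ for $a\ge1/3$, up to logarithms.

**Remark.** The variance condition in Theorem 4.5 cannot be dropped, even when $K=0$. Taking $b=0$ and $\omega=(\tau^2/n)^{1/3}$ above gives a log-concave law satisfying PI$(\sigma^2)$, for which $\mathbf EL(F_n,F)\ge c(\sigma^2/n)^{1/3}$.

# Chapter 6. Applications

## 6.1 Product Measures in an Arbitrary Orthonormal Basis

The first two conditions of Definition 2.1 are preserved by products and rotations. The identity covariance matrix is also preserved by rotations. Theorem 4.5 therefore gives the following.

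**Corollary 6.1.** *Let $Y_1,\dots,Y_n$ be independent, with variance one and densities $e^{-U_i}$ satisfying PI$(\sigma^2)$. Assume that each $U_i+Kx^2/2$ is convex. For every orthogonal matrix $O$, the coordinates of $X=OY$ satisfy*
$$\mathbf E\,L(F_n,F)\le\mathbf E\,\rho(F_n,F)\le\frac{C(\sigma,K)}{\sqrt n}.$$

This covers, for instance, a double-well density proportional to $e^{-x^4+x^2}$, rescaled to have variance one. In that example the joint law is not log-concave, and the Hessian of its potential is unbounded.

## 6.2 Sampling from Convex Bodies

For an isotropic log-concave law, Kim obtained the rate $n^{-1/4}\log(n+1)$ assuming the K-L-S conjecture [8, Corollary 6.2]. Bizeul, Klartag and Lehec [3, Theorem 1.1], using a criterion of Song and Zhang, have since proved that such laws satisfy PI$(C)$ with an absolute constant. This model is therefore the special case $K=0$, $\sigma\le C$ of Theorem 4.5, which gives $\mathbf E\rho(F_n,F)\le C/\sqrt n$. No other statement of this paper uses [3].

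# Appendix A. An $L^q$ Bound for the Poisson Equation

We prove Lemma 3.1. The passage from an $L^2$ bound to a dimension-free weak-type bound uses the obstacle method of Ouyang, Spector and Stockdale [11]. For the Gaussian measure, the corresponding Hessian estimate is due to Chen, Chewi, Lu and Zhang [5, Theorem 3.3].

For $h\in L^2(\mu)$, PI$(\sigma^2)$ provides $u\in H^1(\mu)$, unique up to a constant, such that
$$\mathbf E\langle\nabla u,\nabla\varphi\rangle=\mathbf E(h-\mathbf Eh)\varphi\quad\text{for all }\varphi\in H^1(\mu).\tag{A.1}$$
It satisfies $\|\nabla u\|_2\le\sigma\|h\|_2$. The operator $\Delta-\langle\nabla V,\nabla\rangle$ is essentially self-adjoint on $C_c^\infty(\mathbf R^n)$. Thus the inequality given by Bochner's formula extends to $u$:
$$\|\nabla^2u\|_2^2\le\|h\|_2^2+K\|\nabla u\|_2^2\le\kappa\|h\|_2^2.$$
Consequently the sublinear operator $Th=\mathcal D(\nabla u)$ satisfies
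$$\|Th\|_2\le2\sigma\|h\|_2.\tag{A.2}$$

Assume for the moment that $\mathbf Eh=0$, and fix $\lambda>0$. The convex continuous functional
$$v\mapsto\tfrac12\mathbf E|\nabla v|^2+\lambda\mathbf E|v|-\mathbf E\,hv$$
is coercive on $H^1(\mu)$ by PI$(\sigma^2)$, so it has a minimizer $v$. The optimality condition provides a function $k$ with $|k|\le\lambda$, equal to $\lambda\operatorname{sign}v$ on $\Omega=\{v\ne0\}$, such that
$$\mathbf E\langle\nabla v,\nabla\varphi\rangle=\mathbf E(h-k)\varphi\quad\text{for all }\varphi\in H^1(\mu).\tag{A.3}$$
Taking $\varphi=1$ shows that $\mathbf Ek=0$. So $v$ solves (A.1) with $h-k$ in place of $h$, and it has square integrable second derivatives. Hence $\nabla v$ and $\nabla^2v$ vanish almost everywhere outside $\Omega$. It follows that $h=k$ and $Th=Tk$ almost everywhere there.

In (A.3), take $\varphi$ to be $v/\varepsilon$ truncated to $[-1,1]$. The left side is non-negative. Letting $\varepsilon\to0$ gives
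$$\lambda\mu(\Omega)\le\mathbf E|h|1_\Omega.$$
Therefore $\|k\|_1\le\|h\|_1$ and $\|k\|_2^2\le\lambda\|h\|_1$. By (A.2), for $r>0$,
$$\mu\{Th>r\}\le\mu(\Omega)+\mu\{Tk>r\}\le\Big(\frac1\lambda+\frac{4\sigma^2\lambda}{r^2}\Big)\|h\|_1.$$
Choose $\lambda=r/(2\sigma)$. After centering, we conclude that $\mu\{Th>r\}\le8\sigma\|h\|_1/r$ for every $h\in L^2(\mu)$.

Marcinkiewicz interpolation between this bound and (A.2) gives
$$\|Th\|_q\le\frac{C\sigma}{q-1}\|h\|_q,\qquad1<q\le\frac43.$$
Finally, let $f$ be bounded and Lipschitz, and let $p\ge4$. Choose a bounded $h$ with $\|h\|_q=1$ and $\mathbf E(f-\mathbf Ef)h=\|f-\mathbf Ef\|_p$. By (A.1) with $\varphi=f$, the field $w=\nabla u$ has both properties asserted in Lemma 3.1. ∎
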